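# A SHORT CONVERGENCE PROOF FOR PI-SIGMA NEURAL NETWORKS WITH SMOOTHING REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the theorem of Mohamed, Wu and Liu on the offline gradient training of pi-sigma neural networks (PSNNs) with smoothing $L_{1/2}$ regularization. The error function is restricted to the segment between two successive iterates, and its second derivative there is bounded from above. One application of Taylor's formula then gives monotonicity and weak convergence. Strong convergence follows by tracking the nearest stationary point. The resulting bound on the learning rate is explicit, and an example shows that it cannot be enlarged in general. The same example shows that the constant in the original condition needs a correction.

Key words: *convergence, pi-sigma neural network, offline gradient method, smoothing $L_{1/2}$ regularization, learning rate*

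## 1. Introduction

A pi-sigma neural network (PSNN), introduced by Shin and Ghosh [9], multiplies several linear forms of the input and applies an activation function to the product. To obtain a sparse network, one may add the $L_{1/2}$ regularizer [11] to the training error. This regularizer has no derivative at the origin, so smoothed versions are used in gradient training [3, 4]. An online method for PSNN with another smoothed sparsity penalty is studied in [2].

Mohamed, Wu and Liu [6, Theorem 5] treat the offline gradient method for PSNN with the smoothing $L_{1/2}$ regularizer. Their theorem states that the error decreases and the gradient tends to zero. It also states that the weights converge if they stay in a compact set with finitely many stationary points. Their proof uses four Taylor expansions: two for the product, one for the squared error and one for the penalty. The linear terms are then reassembled into the gradient, and the convergence of the weights is taken from a lemma quoted without proof.

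The textbook theorem for a constant learning rate [1] assumes a Lipschitz continuous gradient, which the PSNN error need not have globally. Recent analyses of other architectures [7, 10] deal with this difficulty by deriving polynomial bounds for differences of gradients, layer by layer.

The proof below needs only an upper bound for the second derivative of one function of one variable. Since the whole error is expanded at once, the linear term is already the gradient and nothing has to be reassembled. No difference of gradients is estimated, no series is summed, and no convergence theorem is quoted.

The underlying ideas are classical. Restriction to a segment is the usual route to the descent lemma [1], and smoothness along individual steps is studied in [5]. The last part of our proof is a direct form of the argument, going back to Ostrowski, for sequences with finitely many limit points (cf. [8, Section 14.1]). The bound for the penalty, and the observation that the factors of the product stay bounded between iterates, already appear in [6]. Our contribution is the shorter derivation and its explicit constant.

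Section 2 recalls the learning method, and Section 3 states the theorem. Section 4 compares our condition on the learning rate with that of [6] and gives an example. The complete proof is in Section 5, which does not depend on Section 4. Section 6 concludes the paper.

## 2. Offline gradient method with smoothing $L_{1/2}$ regularization

We follow the notation of [6]. All norms are Euclidean.

### 2.1 Smoothing function

Fix $a>0$ and put

$$
f(t)=\begin{cases}|t|, & |t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8}, & |t|<a,\end{cases}
\qquad F(t)=\sqrt{f(t)}. \tag{1}
$$

For $|t|<a$ we have $f'(t)=t(3a^2-t^2)/(2a^3)$ and $f''(t)=3(a^2-t^2)/(2a^3)$. Hence the two pieces agree to second order at $\pm a$, and

$$
f(t)\ge f(0)=\frac{3a}{8},\qquad 0\le f''(t)\le f''(0)=\frac{3}{2a},\qquad t\in\mathbb R. \tag{2}
$$

In particular, $F$ is positive and twice continuously differentiable.

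### 2.2 Error function and weight updating

The network has $p$ inputs and $n$ summing units, with weights $\omega=(\omega_1,\dots,\omega_n)\in\mathbb R^{np}$, where $\omega_j=(\omega_{j1},\dots,\omega_{jp})$. Let $g:\mathbb R\to\mathbb R$ be a twice differentiable activation function, let $\{x^l,O^l\}_{l=1}^L\subset\mathbb R^p\times\mathbb R$ be the training samples, and let $\lambda>0$. The error function is

$$
E(\omega)=\frac12\sum_{l=1}^L\Bigg(O^l-g\Big(\prod_{j=1}^n(\omega_j\cdot x^l)\Big)\Bigg)^2+\lambda\sum_{j=1}^n\sum_{i=1}^pF(\omega_{ji}). \tag{3}
$$

It is nonnegative, and its gradient $E_\omega=(E_{\omega_{ji}})$ is continuous. Given $\omega^0$ and a learning rate $\eta$, the method sets

$$
\omega^{m+1}=\omega^m-\eta E_\omega(\omega^m),\qquad m=0,1,\dots \tag{4}
$$

We write $\delta_l(t)=-(O^l-g(t))g'(t)$ for the derivative of $\frac12(O^l-g(t))^2$, and we put $X=\max_l\|x^l\|$.

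## 3. Main results

The following assumptions correspond to the conditions called Propositions 1–4 in [6]. Here $C_0$ is a positive constant.

**Assumption 1.** *$|\delta_l(t)|\le C_0$ and $|\delta_l'(t)|\le C_0$ for all $t\in\mathbb R$ and all $l$.*

**Assumption 2.** *$|\omega_j^m\cdot x^l|\le C_0$ for all $j$, $l$ and $m$.*

**Assumption 3.** *$0<\eta<\dfrac{2}{M\lambda+C}$, where*

$$
M=\frac{\sqrt6}{2\sqrt{a^3}},\qquad C=LC_0X^2\left(nC_0^{2n-2}+(n-1)C_0^{n-2}\right). \tag{5}
$$

**Assumption 4.** *All $\omega^m$ lie in a compact set $\Phi$, and $\Phi_0=\{\omega\in\Phi:E_\omega(\omega)=0\}$ is finite.*

**Theorem 5.** *Let $E$ be given by Eq. (3), and let $\{\omega^m\}$ be given by Eq. (4) with any initial value $\omega^0$. Under Assumptions 1–3:*

(i) *$E(\omega^{m+1})\le E(\omega^m)$ for every $m$;*

(ii) *$E(\omega^m)$ converges to some $E^*\ge0$;*

(iii) *$\lim_{m\to\infty}|E_{\omega_{ji}}(\omega^m)|=0$ for all $i$ and $j$.*

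*If Assumption 4 holds as well, then:*

(iv) *$\omega^m$ converges to a point $\omega^*\in\Phi_0$.*

The further hypotheses of [6], that $g$, $g'$, $g''$ are bounded and that $X\le C_0$, are not needed.

## 4. The condition on the learning rate

This section explains the choice of the constants in Eq. (5).

### 4.1 Comparison with the original condition

The condition in [6] has the same form as Assumption 3, with $C_2/2+C_3$ in place of our $C$. The constants $C_2$ and $C_3$ enter there only through upper bounds and are not evaluated. If they are understood as sufficiently large constants depending on $n$, $L$ and $C_0$, then Theorem 5 is the theorem of [6] with its constant made explicit.

One may instead evaluate them from Eqs. (14), (16) and (17) of [6]. This gives

$$
C_2=n(2C_0)^{2n-2}X^2,\qquad C_3=\tfrac12LC_0(n-1)(2C_0)^{n-2}X^2. \tag{6}
$$

With these values, two slips in the last line of Eq. (22) of [6] matter. The term $-1/\eta$ is counted twice, and $C_2$ lacks the factor $LC_0$ that bounds $\sum_l|\delta_l'|$. When both are repaired, that argument gives the range

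$$
0<\eta<\frac{2}{M\lambda+LC_0C_2+2C_3}. \tag{7}
$$

Comparing Eqs. (5) and (6) term by term, we see that $C\le LC_0C_2+2C_3$. Thus Assumption 3 allows every learning rate in Eq. (7).

If only the missing factor is restored, the constant of [6] becomes $LC_0C_2/2+C_3$. Our $C$ does not exceed even this number when $n\ge3$, or when $n=2$ and $C_0\ge1/2$.

### 4.2 An example

Take $n=p=1$, $g(t)=\sin t$, and $x^l=1$, $O^l=0$ for all $l$. Then $\delta_l(t)=\frac12\sin2t$, so Assumption 1 holds with $C_0=1$, and Eq. (5) gives $C=L$. The error function

$$
E(\omega)=\frac L2\sin^2\omega+\lambda F(\omega)
$$

is even, and $E'>0$ on $(0,1]$. For $0<\varepsilon\le1$, choose

$$
\omega^0=\varepsilon,\qquad \eta=\eta_\varepsilon=\frac{2\varepsilon}{E'(\varepsilon)}.
$$

Then $\omega^m=(-1)^m\varepsilon$. Assumptions 2 and 4 hold with $\Phi=[-1,1]$, as do the further hypotheses of [6], but (iii) and (iv) fail.

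Since $f'(0)=0$, we have $F''(0)=f''(0)/(2\sqrt{f(0)})=M$. Therefore

$$
\lim_{\varepsilon\to0}\eta_\varepsilon=\frac{2}{E''(0)}=\frac2{M\lambda+C}.
$$

So for this network, and for every $L$, $\lambda$ and $a$, the theorem becomes false if the threshold in Assumption 3 is replaced by any larger number.

In particular, Eq. (6) gives $C_2/2+C_3=1/2<L$ here, so the condition of [6] with these values must be corrected. Letting $\lambda$ be large shows also that $M$ cannot be reduced. Our $M$ is the value used in the proof in [6], which differs from the expression displayed in its Proposition 3.

## 5. Proofs

The only estimate required is the following one.

**Lemma 6.** *Under Assumptions 1 and 2, for every $m$,*

$$
E(\omega^{m+1})\le E(\omega^m)-\beta\|E_\omega(\omega^m)\|^2,\qquad \beta=\eta-\frac{\eta^2}{2}(M\lambda+C). \tag{8}
$$

*Proof.* Put $d=-\eta E_\omega(\omega^m)$ and $\varphi(t)=E(\omega^m+td)$ for $0\le t\le1$. We bound $\varphi''$ term by term.

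Fix a sample $x^l$, and write

$$
v_j=d_j\cdot x^l,\qquad P(t)=\prod_{j=1}^n(\omega_j^m\cdot x^l+tv_j).
$$

Each factor is affine in $t$. By Assumption 2 it lies in $[-C_0,C_0]$ at $t=0$ and $t=1$, and hence on all of $[0,1]$. The Cauchy–Schwarz inequality gives $(\sum_j|v_j|)^2\le n\sum_jv_j^2$ and $\sum_jv_j^2\le X^2\|d\|^2$. So, by the product rule,

$$
\begin{aligned}
(P')^2&\le C_0^{2n-2}\Big(\sum_j|v_j|\Big)^2\le nC_0^{2n-2}X^2\|d\|^2,\\
|P''|&\le C_0^{n-2}\sum_{j\ne k}|v_jv_k|\le(n-1)C_0^{n-2}X^2\|d\|^2.
\end{aligned}
$$

This sample contributes $\delta_l'(P)(P')^2+\delta_l(P)P''$ to $\varphi''$. By Assumption 1 and Eq. (5), this is at most $(C/L)\|d\|^2$.

For the penalty, differentiating $F^2=f$ twice gives $2FF''=f''-2(F')^2\le f''$. By Eq. (2),

$$
F''\le\frac{3/(2a)}{2\sqrt{3a/8}}=M.
$$

Thus the penalty contributes $\lambda\sum_{j,i}F''(\omega^m_{ji}+td_{ji})\,d_{ji}^2\le M\lambda\|d\|^2$.

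Altogether $\varphi''\le(M\lambda+C)\|d\|^2$ on $[0,1]$, and Taylor's formula gives

$$
\varphi(1)\le\varphi(0)+\varphi'(0)+\tfrac12(M\lambda+C)\|d\|^2.
$$

Since $\varphi'(0)=E_\omega(\omega^m)\cdot d$ and $d=-\eta E_\omega(\omega^m)$, this is Eq. (8). □

*Proof of (i) of Theorem 5.* Assumption 3 gives $\beta>0$, so (i) follows from Eq. (8).

*Proof of (ii) of Theorem 5.* The sequence $E(\omega^m)$ is nonincreasing and nonnegative, so it has a limit $E^*\ge0$.

*Proof of (iii) of Theorem 5.* By Eq. (8) and (ii),

$$
\beta\|E_\omega(\omega^m)\|^2\le E(\omega^m)-E(\omega^{m+1})\to0.
$$

*Proof of (iv) of Theorem 5.* Every subsequence of $\{\omega^m\}$ has a limit point in the compact set $\Phi$. By (iii) and the continuity of $E_\omega$, that point lies in $\Phi_0$. Hence $\Phi_0$ is nonempty and $\operatorname{dist}(\omega^m,\Phi_0)\to0$. Let $z^m$ be a point of $\Phi_0$ nearest to $\omega^m$. Then

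$$
\|z^{m+1}-z^m\|\le\|z^{m+1}-\omega^{m+1}\|+\eta\|E_\omega(\omega^m)\|+\|\omega^m-z^m\|\to0.
$$

Since $\Phi_0$ is finite, $z^m$ equals a single point $\omega^*\in\Phi_0$ for all large $m$. Therefore $\omega^m\to\omega^*$. □

## 6. Conclusion

Monotonicity, weak convergence and strong convergence of the offline gradient method for PSNN with smoothing $L_{1/2}$ regularization all follow from one upper bound on a second derivative along each step. The argument uses only elementary calculus and compactness. It gives an explicit range of learning rates that contains the range supported by the original argument and is best possible for the network of Section 4.2.

## References

[1] BERTSEKAS D.P. *Nonlinear Programming.* 2nd ed. Athena Scientific, Belmont, MA. 1999.

[2] FAN Q., LIU L., ZHAO S., ZHANG Z., YANG X., XING Z., HE X. Boundedness and convergence analysis of a Pi-Sigma neural network based on online gradient method and sparse optimization. *East Asian Journal on Applied Mathematics.* 2024, 14(4), pp. 769–787.

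[3] FAN Q., ZURADA J.M., WU W. Convergence of online gradient method for feedforward neural networks with smoothing $L_{1/2}$ regularization penalty. *Neurocomputing.* 2014, 131, pp. 208–216.

[4] LIU Y., et al. Convergence of batch gradient learning algorithm with smoothing $L_{1/2}$ regularization for Sigma–Pi–Sigma neural networks. *Neurocomputing.* 2015, 151, pp. 333–341.

[5] MISHKIN A., KHALED A., WANG Y., DEFAZIO A., GOWER R.M. Directional smoothness and gradient methods: convergence and adaptivity. In: *Advances in Neural Information Processing Systems.* 2024, 37.

[6] MOHAMED Kh.Sh., WU W., LIU Y. A modified higher-order feed forward neural network with smoothing regularization. *Neural Network World.* 2017, 27, doi:10.14311/NNW.2017.27.032.

[7] MU S., KLABJAN D. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. 2026, arXiv:2608.11479.

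[8] ORTEGA J.M., RHEINBOLDT W.C. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York. 1970.

[9] SHIN Y., GHOSH J. The pi-sigma network: an efficient higher-order neural network for pattern classification and function approximation. *International Joint Conference on Neural Networks.* 1991, 1, pp. 13–18.

[10] WANG Y. Convergence of gradient descent for general neural network architectures beyond the NTK regime. 2026, arXiv:2606.23364.

[11] XU Z.B., ZHANG H., WANG Y., CHANG X.Y., LIANG Y. $L_{1/2}$ regularization. *Science China Information Sciences.* 2010, 53(6), pp. 1159–1169.
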